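# A repeated unknown game without a potential: When exponential weights converge in decentralized task offloading

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that offload tasks to shared fog nodes differ in link rate, sensitivity to congestion, task size and reach. Their game generally has no potential function, so the usual convergence theory for congestion games does not apply. This work proves that exponential weights with bandit feedback converge nonetheless, provided that each client's cost on a node is a personal increasing affine transform of that node's congestion curve. With high probability, in every round $\tau$ after a short initial period, no client can gain more than $O(\theta+\tau^{-\nu})$ by deviating. Here $\theta$ bounds the impact of a single task, and $\nu$ can approach $1/3$ for affine costs. Learning rates may be unrelated, and activity, demand and candidate sets may be random. Three counterexamples delimit the result. The term $O(\theta)$ is unavoidable, and the cost structure cannot be dropped. Replacing explicit by implicit exploration can leave a constant fraction of clients a constant distance from a best reply, however small their tasks are.

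## I. Introduction

In vehicular fog computing, a client repeatedly sends tasks to nearby vehicular fog nodes (VFNs). It sees the delay of its own tasks and nothing else. Adversarial bandit algorithms suit this setting, since they protect each client against any behavior of the others. They do not by themselves ensure that the system settles.

Cho and Xiao [1] modeled the setting as a repeated unknown game. They asked whether the actual sequence of play, and not only its time average, approaches equilibrium when clients have personal costs, learning rates, update times and candidate sets. They noted that such games lack the finite improvement property, and they proposed a convergence result for exponential weights with implicit exploration.

This work answers their question for costs of the form $a_{nk}+b_{nk}f_k(\text{load})$. The answer depends on how the clients explore.

- **Convergence without a potential.** With explicit exploration, every late round is an $O(\theta)$-equilibrium, reached at a polynomial rate (Theorem 1). For $N$ comparable clients, $\theta=O(1/N)$. The result also covers tasks placed on several VFNs under matroid constraints.
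- **Polynomial constants.** The constant in Theorem 1 is exponential in the number of VFNs. A fixed temperature gives an $O(\sqrt\theta)$-equilibrium with polynomial constants (Theorem 2).
- **Efficiency.** Loads and individual costs approach those of the Wardrop equilibrium (Corollary 1).
- **Limits.** Implicit exploration can oscillate at a constant equilibrium gap in the same games. So can explicit exploration under general client-specific costs. The linear dependence on $\theta$ is optimal (Theorem 3).

Section II reviews earlier work. Sections III and IV give the model and the algorithm. Sections V and VI state the positive and negative results, and Section VII concludes. All proofs are in the Appendix.

## II. Background and related work

### A. Background: games and dynamics

In a *player-specific congestion game*, each player has its own increasing cost curve on each resource [2]. Improvement paths can cycle, and weighted versions may have no pure equilibrium. Linear curves are studied in [3] and matroid strategy sets in [4].

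Exponential weights choose an action with probability proportional to $e^{-\text{score}}$, where the score aggregates estimated costs. *Explicit* exploration, as in Exp3 [5], mixes in uniform play and divides the observed cost by the probability $p$ of observing it. *Implicit* exploration, as in Exp3-IX [6] and [1], does not mix and divides by $p+\gamma$.

The analysis uses Freedman's inequality [7]. A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, ever exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2bt/3))$.

### B. Related work

Convergence of multiplicative weights in congestion games has been proved by means of a potential [8]–[10]. The same is true of the polynomial best-iterate and time-average bounds in [11]–[13]. Michou, Kontalexi and Fotakis [14] obtain an expected last-iterate gap $O(\tau^{-1/3})$ with no error floor. They treat symmetric games with observed loads, using a purpose-built gradient method. Even with a potential, follow-the-regularized-leader can need exponential time [15].

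For general games, Cominetti, Melo and Sorin [16] give a contraction condition. It requires the impact of one player, times the *sum* of the other players' inverse temperatures, to be small. In a large congested system this keeps the temperature high.

The closest work is by Cianfanelli and Como [17], [18]. They prove global stability of the logit dynamics for heterogeneous routing on parallel links and their series compositions. Their cost curves are arbitrary, but their dynamics are deterministic and nonatomic, and respond to *current* costs at a fixed temperature. Exponential weights respond to *accumulated* costs. Theorem 3(b) shows that global stability for arbitrary curves does not carry over to this no-regret setting.

**Table I. Guarantees for the actual sequence of play**

| Work | Potential needed | Feedback | Guarantee |
|---|---|---|---|
| [10] | yes | own cost | asymptotic |
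| [14] | yes, with symmetry | own costs and loads | polynomial rate |
| [16] | no | own cost | high temperature only |
| [17], [18] | no | all current costs, nonatomic | fixed temperature |
| This work | no | own cost | polynomial rate, floor $O(\theta)$ |

Three ideas are borrowed. Stability from substitutability goes back to Arrow, Block and Hurwicz [19] and also underlies [17], [18]. Geometrically weighted sorted coordinates appear in the consensus analysis of Hendrickx and Tsitsiklis [20]. The counterexamples embed Jordan's three-player matching pennies [21].

## III. System model and problem formulation

### A. System model

There are $N$ clients and $K$ VFNs. In each round $\tau=0,1,\dots$, client $n$ observes a private *context* consisting of:

- a candidate set $\mathcal K_n(\tau)$, which is empty if the client is inactive;
- a task size $q_n(\tau)\in[0,\bar q_n]$ and a demand weight $\zeta_n(\tau)\in[1,2]$;
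- a loopless matroid on $\mathcal K_n(\tau)$, whose bases are the feasible choices.

Rank one is the model of [1], with one VFN per task. Higher ranks allow replication or splitting.

Contexts are independent across clients and rounds, and each client's context has a fixed law. Every VFN that is ever a candidate of $n$ is one with probability at least $1/D$. Pairs $(n,k)$ always refer to such VFNs.

Each chosen VFN receives load $q_n(\tau)$. Units are such that $\sum_n\bar q_n\le1$. Write $\mathbb E_\tau$ for expectation given the history before round $\tau$. Let $x_k(\tau)\in[0,1]$ be the conditional mean load of VFN $k$.

The cost curves are
$$\lambda_{nk}(x)=a_{nk}+b_{nk}f_k(x)\in[0,1],\qquad x\in[0,1].\tag{1}$$
The transmission-plus-processing delay of [1] has this form whenever the CPU frequency granted to $n$ is a personal fraction of a load-dependent capacity. No relation among the $b_{nk}$ is assumed.

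**(A1)** The difference quotients of each $\lambda_{nk}$ lie in $[1/\rho,1]$. Those of each $f_k$ lie in $[1/\sigma,1]$. Affine costs have $\sigma=1$.

**(A2)** Let $l_{nk}(\tau)\in[0,1]$ be the cost that $n$ would pay on $k$. Given the history and its own context, these costs are independent of its random choice. Their conditional means $\mu_{nk}$ satisfy $|\mu_{nk}-\lambda_{nk}(x_k(\tau))|\le\theta\le1$.

**Remark 1.** Suppose $l_{nk}=\lambda_{nk}(q_n+\text{the others' load on }k)$, and put $\bar q=\max_n\bar q_n$. The argument has mean within $\bar q$ of $x_k$ and variance at most $\bar q$. By Taylor's formula, (A2) holds with $\theta=(1+\frac12\max\|\lambda_{nk}''\|_\infty)\bar q$. Zero-mean noise leaves $\theta$ unchanged. Model error and history-dependent adversarial perturbations add their size to $\theta$.

### B. Problem formulation

A client pays the sum of $l_{nk}$ over its chosen VFNs and observes only those costs.

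**Definition 1.** $\mathrm{Gap}_n(\tau)$ is the largest amount, over its contexts, by which client $n$ could lower its conditional expected cost in round $\tau$ by changing its choice.

The aim is to make every gap small in every late round.

## IV. Learning based offloading strategy

**Algorithm 1** (client $n$). Start with $\bar l_n(0)=0$. In round $\tau$:

1. Set the score vector $y_n(\tau)=B_n(\tau)\bar l_n(\tau)$.
2. With probability $\varepsilon_n(\tau)$, order the candidates uniformly at random. Otherwise order them by increasing $\zeta_ny_{nk}+G_k$, where the $G_k$ are logarithms of independent standard exponential variables.
3. Choose the greedy basis for that order.
4. Set $\hat l_{nk}(\tau)=l_{nk}(\tau)\mathbf 1\{k\text{ chosen}\}/p_{nk}(\tau)$. Here $p_{nk}(\tau)$ is the probability of choosing $k$, averaged over the client's context.
5. Set $\bar l_n(\tau+1)=(\tau\bar l_n(\tau)+\hat l_n(\tau))/(\tau+1)$.

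The client needs only the round number and the law of its own context. In rank one, a non-exploring client picks $k$ with probability proportional to $e^{-\zeta_ny_{nk}}$, which is the demand-weighted rule of [1]. With a constant rank-one context, the algorithm is Exp3.

Except in Theorem 2, the parameters are
$$B_n(\tau)=\tau\eta_n(\tau),\qquad \eta_n(\tau)=\eta_n^0(\tau+1)^{-\alpha_n},\qquad\varepsilon_n(\tau)=\tfrac12(\tau+1)^{-\beta_n}.\tag{2}$$
Here $\eta_n^0\in[1/D,D]$, and $\min\{\beta_n,\ \alpha_n-\beta_n,\ 1-\alpha_n\}\ge\nu_0>0$. These are no-regret tunings of Exp3, and the exponents may differ between clients. The choice $\alpha_n=2/3$, $\beta_n=1/3$ gives $\nu_0=1/3$.

Since $p_{nk}\ge\varepsilon_n/(DK)$, the estimates satisfy
$$0\le\hat l_{nk}\le DK/\varepsilon_n,\qquad \mathbb E_\tau\hat l_{nk}\le1,\qquad|\mathbb E_\tau\hat l_{nk}-\lambda_{nk}(x_k)|\le\theta.\tag{3}$$

## V. Convergence analysis

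### A. Convergence to an approximate equilibrium

Fix $0<\nu<\min\{\nu_0,1/\sigma\}$ and $\delta\in(0,1)$. Constants $C$ depend only on $K,D,\rho,\sigma,\nu,\nu_0$. Put
$$r_\tau=\tau^{-\nu},\qquad e_\tau=\theta+r_\tau,\qquad \tau_0=\lceil (C\log(3N/\delta))^C\rceil,$$
where the last $C$ is sufficiently large. For a set $A$ of VFNs, a subscript $A$ denotes summation over $A$.

Let $X_{nk}(y)$ be the mean load that client $n$ puts on $k$ when it has scores $y$ and does not explore. The first lemma shows that load moves by pairwise exchanges, mainly between nearly tied VFNs.

**Lemma 1 (Exchange).** There are functions $g_{njk}=g_{nkj}\ge0$, for $j\ne k$, with $\partial X_{nj}/\partial y_k=g_{njk}$ and $\partial X_{nj}/\partial y_j=-\sum_kg_{njk}$. They satisfy

1. $g_{njk}(y)\le2\bar q_ne^{-|y_j-y_k|}$;
2. $g_{njk}(y+d)\le e^{4K\|d\|_\infty}g_{njk}(y)$;
3. $\sum_kg_{njk}\le4KX_{nj}$.

Consequently, for $\|d\|_\infty\le1/(4K)$,
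$$\Big|X_{nA}(y+d)-X_{nA}(y)+\sum_{j\in A,k\notin A}g_{njk}(y)(d_j-d_k)\Big|\le16K\|d\|_\infty^2\sum_{j\in A,k\notin A}g_{njk}(y).\tag{4}$$

*Proof.* See Appendix A.

Let $z_k(\tau)=\sum_nX_{nk}(y_n(\tau))$. Its sum over $k$ is constant, and $|z_k-x_k|\le(\tau+1)^{-\nu_0}$. Define the *remembered load* $m_k$ and two discrepancies by
$$f_k(m_k(\tau))=\frac1\tau\sum_{s<\tau}f_k(z_k(s)),\qquad v_k=z_k-m_k,\qquad u_{nk}=\lambda_{nk}(z_k)-\lambda_{nk}(m_k).$$
Thus $u_{nk}$ equals $v_k$ times a number in $[1/\rho,1]$. The form (1) makes all clients remember the same load.

**Lemma 2 (Common memory).** With probability at least $1-\delta/2$, for all $\tau\ge\tau_0$ and all $n,k$,
$$|\bar l_{nk}-\lambda_{nk}(m_k)|\le e_\tau,\qquad|\mathbb E_\tau\hat l_{nk}-\lambda_{nk}(z_k)|\le e_\tau.\tag{5}$$

*Proof.* See Appendix B.

Call $A$ *high* in round $\tau$ if $u_{nj}-u_{nk}\ge7e_\tau$ for all $n$, $j\in A$ and $k\notin A$.

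**Lemma 3 (No inflow to high sets).** With probability at least $1-\delta$, (5) holds for all $\tau\ge\tau_0$, and so do the following statements for every $A$.

1. $|z_A(\tau+1)-z_A(\tau)|\le C\tau^{-2\nu_0}$.
2. If $A$ is high in rounds $s,\dots,t-1$, where $s\ge\tau_0$, then $z_A(t)-z_A(s)\le2r_s$.

*Proof.* See Appendix C.

Lemma 3 traps $v$ in a shrinking polytope. When $v$ is small, remembered costs agree with current costs, so every client is nearly best responding.

**Theorem 1 (Last-iterate convergence).** Assume (1), (A1), (A2) and (2). With probability at least $1-\delta$, for all clients $n$ and all $\tau\ge\tau_0$,
$$\mathrm{Gap}_n(\tau)\le49K^2\rho^{K-1}\big(\theta+(\tau_0/\tau)^\nu\big).$$
In particular, $\limsup_\tau\max_n\mathrm{Gap}_n(\tau)\le49K^2\rho^{K-1}\theta$ almost surely.

*Proof.* See Appendix D.

**Remark 2.** The number of clients enters only through the polylogarithmic time $\tau_0$. No genericity or strict equilibrium is assumed. The inverse temperatures $B_n$ tend to infinity, so for any $\theta>0$ the process leaves the contraction regime of [16].

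**Theorem 2 (Polynomial constants).** Assume (1), (A1) and (A2). Let $\xi\in(0,1/2]$ satisfy $\theta\le\xi^2$. Run Algorithm 1 with constants $\varepsilon_n=\xi$ and $B_n\in[1/\xi,D/\xi]$. Then for all $n$ and $\tau\ge\xi^{-6-\sigma}$,
$$\mathbb E\,\mathrm{Gap}_n(\tau)\le\mathrm{poly}(K,D)\,\sigma\xi.$$
The bound does not depend on $N$ or $\rho$.

*Proof.* See Appendix E.

### B. Efficiency

A load vector $x^*$ is a *Wardrop equilibrium* if it is the mean load of a profile in which every client, in every context, uses only bases that are cheapest under $\lambda_{nk}(x_k^*)$. One exists by Kakutani's fixed point theorem.

**Corollary 1.** Let $x^*$ be a Wardrop equilibrium. On the event of Lemma 3, for all $\tau\ge\tau_0$,
$$\|x(\tau)-x^*\|_\infty\le C\big(\theta+(\tau_0/\tau)^\nu\big).$$
In each context, each client's expected cost differs from its cost at $x^*$ by a bound of the same form.

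*Proof.* See Appendix F.

**Remark 3.** The long-run social cost per unit of demand therefore equals that of $x^*$, up to $O(\theta)$. A smoothness argument would give only an upper bound on it.

## VI. Illustration: limits of convergence

In the following games, clients are always active, have $\zeta_n=1$, and choose one of two fixed VFNs. Costs are as in Remark 1, with no noise and no adversary.

**Theorem 3.**

**(a) Implicit exploration.** Fix $0<\beta\le\alpha<1$. There are $\rho,c>0$ such that, for every large $N$, some game with four VFNs, $N$ clients of size $1/N$, and affine curves satisfying (A1) has the following property. Suppose all clients run Exp3-IX with $\eta_\tau=(\tau+1)^{-\alpha}$ and $\gamma_\tau=\frac12(\tau+1)^{-\beta}$. Then, with positive probability, there are infinitely many rounds in which at least $cN$ clients have gap at least $c$. The score may be either $\sum_{s<\tau}\eta_s\hat l(s)$ or $\eta_\tau\sum_{s<\tau}\hat l(s)$.

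**(b) General costs.** The same conclusion holds for Algorithm 1 with parameters (2), in four-VFN games whose curves are smooth, have slopes in $[1/\rho,1]$, and are not of the form (1).

**(c) The error floor.** There are $\rho,c>0$ with the following property. For every $q\in(0,1/3]$, some affine game with three clients and three VFNs satisfies (A1) and (A2) with $\theta=q$, and Algorithm 1 with parameters (2) has $\limsup_\tau\max_n\mathrm{Gap}_n(\tau)\ge cq$ with positive probability.

*Proof.* See Appendices G–J.

**Remark 4.** In the games of part (a), Theorem 1 gives a limiting gap of $O(1/N)$. When $\beta<\alpha$ and the second score is used, the two algorithms differ only in how they explore. Implicit exploration confines the log-odds to about $\pm\log(1/\gamma)$. Clients then forget at different speeds, and the common memory of Lemma 2 is lost.

**Remark 5.** With $\alpha=\beta=1/2$ and the first score, part (a) covers the algorithm of [1] in a static environment. The almost sure convergence asserted in [1, Proposition 1] therefore fails in that generality, even when each client's impact is arbitrarily small.

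## VII. Conclusion

Exponential weights can converge in an offloading game that has no potential. The proof uses two properties: VFNs are substitutes, and all clients remember the same loads. General cost curves and implicit exploration each remove the second property, and each can cause large oscillations.

Two questions remain open. One is whether the factor $\rho^{K-1}$ in Theorem 1 is necessary. The other is how to treat availability that is correlated across clients or rounds.

## Appendix

### A. Proof of Lemma 1

Fix a context with candidate set $S$. The probability of an order is the probability that the consecutive differences of $\zeta y_k+G_k$, taken in that order, are positive.

Differentiate this probability in a direction $d$. Consider two orders that differ by swapping adjacent elements $j$ and $k$. Probability passes from the order with $j$ first to the order with $k$ first at rate $\zeta h\,(d_j-d_k)$, where $h$ is the density of the tie separating the two orders.

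Greedy takes an element exactly when it raises the rank of its prefix. Letting $k$ overtake its neighbor $j$ therefore either preserves the basis or replaces $j$ by $k$. Let $g_{njk}$ be the expectation, over contexts, of $q\zeta\sum h$, where the sum is over ties of the second kind. This gives symmetry and the derivative formulas.

The sum of $h$ over all ties of $j$ and $k$ is the logistic density at $\zeta(y_j-y_k)$. This proves item 1.

Put $w_i=e^{-\zeta y_i}$. Order probabilities and tie densities have the respective forms
$$\prod_{i\in S}w_i\int e^{-\sum_iw_it_i}\,dt,\qquad\prod_{i\in S}w_i\int t_j\,e^{-\sum_iw_it_i}\,dt.$$
The first integral is over a cone of ordered positive times, and the second is over its facet $t_j=t_k$. Both integrals decrease in each $w_i$ and are homogeneous of degree $-|S|$.

A shift by $d$ changes each $w_i$ by a factor of at most $e^{2\|d\|_\infty}$. It therefore changes both expressions by a factor of at most $e^{4K\|d\|_\infty}$. This proves item 2. It also gives $|\partial X_{nj}/\partial y_j|\le4KX_{nj}$, which is item 3.

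Integrating the gradient from $y$ to $y+d$, and using $e^t-1\le2t$ on $[0,1]$, gives (4). ∎

### B. Proof of Lemma 2

The second bound follows from (3) and $|z_k-x_k|\le(\tau+1)^{-\nu_0}$.

By (1), the average of $\lambda_{nk}(z_k(s))$ over $s<\tau$ is exactly $\lambda_{nk}(m_k(\tau))$. Hence the average of $\mathbb E_s\hat l_{nk}(s)$ is within $\theta+r_\tau/2$ of $\lambda_{nk}(m_k(\tau))$.

By (3), the martingale $\sum_{s<\tau}(\hat l_{nk}(s)-\mathbb E_s\hat l_{nk}(s))$ has increments at most $C\tau^{\beta_n}$ and variance at most $C\tau^{1+\beta_n}$. Since $1-\beta_n\ge2\nu_0$, it exceeds $\tau r_\tau/2$ in absolute value with probability at most $2\exp(-\tau^{2(\nu_0-\nu)}/C)$. Sum over $n$, $k$ and $\tau\ge\tau_0$. ∎

### C. Proof of Lemma 3

Fix $A$ and a round $\tau\ge\tau_0$ in which (5) holds. Then $0\le\bar l_{nk}\le3$. With $\eta_n'=\eta_n(\tau+1)$, the score increment is
$$d_n=\eta_n'(\hat l_n-\chi_n\bar l_n),\qquad\chi_n=\tau\big(\eta_n(\tau)/\eta_n'-1\big)\in[0,1].$$
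Put
$$\Delta=z_A(\tau+1)-z_A(\tau),\qquad\Gamma=\sum_n\sum_{j\in A,k\notin A}\eta_n'g_{njk}(y_n(\tau)).$$

*Size of a step.* We have $\|d_n\|_\infty\le\eta_n'(\|\hat l_n\|_1+3)\le C\tau^{-\nu_0}$, so (4) applies. Summed over clients, its remainder is always at most $C\tau^{-2\nu_0}$. In conditional expectation it is at most $C\tau^{-\nu_0}\Gamma\le r_\tau\Gamma$.

Since $X_{nj}\le2\bar q_np_{nj}$, item 3 of Lemma 1 gives $\sum_kg_{njk}\hat l_{nj}\le8K\bar q_n$. Also $\eta_n'\le C\tau^{-2\nu_0}$. Hence, for a constant $C_0$,
$$|\Delta|\le C_0\tau^{-2\nu_0},\qquad\mathbb E_\tau|\Delta|\le C\Gamma,\qquad\mathbb E_\tau\Delta^2\le C_0\tau^{-2\nu_0}\Gamma.\tag{6}$$
This proves the first statement.

*Drift.* Suppose $A$ is high, and let $j\in A$, $k\notin A$. If $|\bar l_{nj}-\bar l_{nk}|\le r_\tau$, then (5) gives
$$\mathbb E_\tau(d_{nj}-d_{nk})/\eta_n'\ge(1-\chi_n)(\bar l_{nj}-\bar l_{nk})+u_{nj}-u_{nk}-4e_\tau\ge2r_\tau.$$
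For every other pair, the left side is bounded in absolute value, and $g_{njk}\le2\bar q_n\exp(-\tau^{\nu_0-\nu}/C)$. Therefore
$$\mathbb E_\tau\Delta\le-r_\tau\Gamma+\tau^{-3}.\tag{7}$$

*Concentration.* Fix $s\ge\tau_0$ and put $L=s^{2\nu_0-\nu}/C_0$. For $\tau\ge s$ we have $L|\Delta|\le1$ and $LC_0\tau^{-2\nu_0}\le r_\tau$. By (6) and (7),
$$\mathbb E_\tau e^{L\Delta}\le1+L\,\mathbb E_\tau\Delta+L^2\,\mathbb E_\tau\Delta^2\le e^{L\tau^{-3}}.$$
Stop at the first round from $s$ on in which $A$ is not high or (5) fails. The stopped process $\exp\big(L\sum(\Delta-\tau^{-3})\big)$ is a nonnegative supermartingale.

Since $\sum_{\tau\ge s}\tau^{-3}\le r_s$, the maximal inequality bounds the probability of a rise above $2r_s$ by
$$e^{-Lr_s}=\exp(-s^{2(\nu_0-\nu)}/C_0).$$
The sum over $A$ and $s\ge\tau_0$ is at most $\delta/2$. Combine this with Lemma 2. ∎

### D. Proof of Theorem 1

Work on the event of Lemma 3. Put $E_\tau=7\theta+(\tau_0/\tau)^\nu$, so that $E_\tau\ge7e_\tau$. Define
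$$h_K=2,\qquad h_i=\rho(h_{i+1}+2)+1,\qquad H_i=h_1+\dots+h_i,\qquad H_0=0.$$
Then $h_1\le3K\rho^{K-1}$. We claim that
$$v_A(\tau)\le H_{|A|}E_\tau\qquad\text{for all }A\text{ and all }\tau\ge\tau_0.\tag{8}$$

Suppose (8) first fails in round $t$, for a set $A$ of size $i$. Put $W(\tau)=v_A(\tau)-(H_i-1)E_\tau$. Then $W(t)>E_t$, whereas $W(\tau_0)\le i-(2i-1)\le0$.

Let $s-1$ be the last round before $t$ with $W\le0$. In one round, $z_A$, $m_A$ and $E_\tau$ each move by at most $C\tau^{-2\nu_0}$. Hence $W(s)\le r_s$.

For $s\le\tau<t$, combine $W(\tau)>0$ with (8) for the sets $A\setminus\{j\}$ and $A\cup\{k\}$. This gives
$$v_j>(h_i-1)E_\tau\quad(j\in A),\qquad v_k<(h_{i+1}+1)E_\tau\quad(k\notin A).$$
Consequently,
$$u_{nj}-u_{nk}\ge\big((h_i-1)/\rho-h_{i+1}-1\big)E_\tau=E_\tau.$$
So $A$ is high in these rounds, vacuously if $i=K$. Lemma 3 gives $z_A(t)-z_A(s)\le2r_s$.

Meanwhile the remembered load catches up. For $j\in A$, (A1) gives
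$$m_j(\tau+1)-m_j(\tau)\ge\frac{f_j(z_j)-f_j(m_j)}{\tau+1}\ge\frac{v_j}{\sigma(\tau+1)}.\tag{9}$$
Using $v_A>(H_i-1)E_\tau$ and $E_\tau-E_{\tau+1}\le\nu E_\tau/\tau$, we obtain
$$W(t)\le3r_s-(H_i-1)\sum_{\tau=s}^{t-1}\Big(\frac1{\sigma(\tau+1)}-\frac\nu\tau\Big)E_\tau.$$
Now $\nu<1/\sigma$ and $E_\tau\ge\tau_0^\nu r_\tau$. Since $\tau_0$ is large, each summand is at least $3\nu r_\tau/\tau\ge3(r_\tau-r_{\tau+1})$. Thus $W(t)\le3r_t<E_t$, a contradiction.

The same argument bounds $-v_A$. In that case the complement of $A$ is high. Since total load is constant, $z_A$ falls by at most $2r_s$. We conclude that
$$\|v(\tau)\|_\infty\le h_1E_\tau.\tag{10}$$

Finally, the greedy basis minimizes $\sum_k(\zeta y_{nk}+G_k)$, and $\mathbb E|G_k|\le2$. A non-exploring client is therefore within $2K/B_n$ of optimal under $\bar l_n$, in expectation. Hence
$$\mathrm{Gap}_n\le2K\sup|\mu_{nk}-\bar l_{nk}|+K\varepsilon_n+2K/B_n,\tag{11}$$
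where the supremum is over VFNs and contexts.

By (A2), (5) and (10), that supremum is at most $2e_\tau+h_1E_\tau$. The last two terms of (11) total at most $Kr_\tau$. So $\mathrm{Gap}_n\le K(2h_1+1)E_\tau$, which gives the stated bound. Letting $\delta\to0$ gives the almost sure statement. ∎

### E. Proof of Theorem 2

Write $P$ for factors polynomial in $K$ and $D$. We may assume $\sigma\xi\le1/P$, since otherwise $\mathrm{Gap}_n\le K$ suffices. Define $m$, $v$ and $u$ using $x$ in place of $z$. Here $x=(1-\xi)z+\text{constant}$.

Let $\tau\ge\xi^{-6}$. The score increment is $d_n=B_n(\hat l_n-\bar l_n)/(\tau+1)$. By (1) and (3),
$$\mathbb E|\bar l_{nk}-\lambda_{nk}(m_k)|\le\theta+\sqrt{DK/(\xi\tau)}\le P\xi^2,$$
$$\|d_n\|_\infty\le\frac1{4K},\qquad\mathbb E\|d_n\|_\infty^2\le\frac{P}{\xi^3\tau^2}\le\frac{P\xi^3}\tau.$$

Let $\psi(0)=0$, and let $\psi'(t)$ be $t/\xi^2$ clipped to $[-1,1]$. Put $\Psi=\sum_k\psi(v_k)$ and $\psi_k'=\psi'(v_k)$. The one-round increments satisfy
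$$\Delta\Psi\le\sum_k\psi_k'\Delta x_k-\sum_k\psi_k'\Delta m_k+\|\Delta v\|_2^2/(2\xi^2).$$

The last term has expectation at most $P\xi/\tau$, by Lemma 1 and $|\Delta m_k|\le\sigma/\tau$. The middle term is at most $-\Psi/(\sigma(\tau+1))$, by (9), its mirror image, and $t\psi'(t)\ge\psi(t)$.

By (4), up to an expected error of $P\xi^3/\tau$, the first term equals
$$-(1-\xi)\sum_n\sum_{j<k}g_{njk}(\psi_j'-\psi_k')(d_{nj}-d_{nk}).$$
Here $\mathbb E_\tau d_{nk}=B_n(u_{nk}+\text{error})/(\tau+1)$, where the error has mean absolute value at most $P\xi^2$.

If $\psi_j'>\psi_k'$, then $v_j>-\xi^2$ and $v_k<\xi^2$, so $u_{nj}-u_{nk}\ge-2\xi^2$. Hence $(\psi_j'-\psi_k')(u_{nj}-u_{nk})\ge-4\xi^2$ for every pair. The first term thus has expectation at most $P\xi/\tau$, and
$$\mathbb E\Psi(\tau+1)\le\Big(1-\frac1{\sigma(\tau+1)}\Big)\mathbb E\Psi(\tau)+\frac{P\xi}{\tau+1}.$$
Iterate from round $\lceil\xi^{-6}\rceil$, where $\Psi\le K$. This gives $\mathbb E\Psi(\tau)\le P\sigma\xi$ for $\tau\ge\xi^{-6-\sigma}$. Since $\|v\|_1\le\Psi+K\xi^2$, (11) completes the proof. ∎

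### F. Proof of Corollary 1

Put $t_0=(h_1+1)E_\tau$ and $t_{i+1}=\rho(t_i+E_\tau)$. Suppose that $m_k-x_k^*>t_K$ for some $k$. Then one of the $K$ intervals $(t_i,t_{i+1}]$, $0\le i<K$, contains no coordinate of $m-x^*$. Let $A$ be the set of coordinates above that interval.

By (5), for $j\in A$ and $k\notin A$,
$$\bar l_{nj}-\bar l_{nk}\ge\lambda_{nj}(x_j^*)-\lambda_{nk}(x_k^*)+5r_\tau.$$
Except with probability $2Ke^{-B_nr_\tau}$, all $|G_k|$ are at most $B_nr_\tau$. In that case, $k\notin A$ precedes $j\in A$ in the client's order whenever $k$ is weakly cheaper than $j$ at $x^*$.

Any optimal basis at $x^*$ is greedy for some order consistent with the costs at $x^*$. Transform that order into the client's order by swapping adjacent inverted pairs. No element of $A$ overtakes an element outside $A$. By Appendix A, the number of basis elements in $A$ never increases.

Hence $z_A\le x_A^*+r_\tau$. But (10) and the choice of $t_0$ give $z_A-x_A^*>E_\tau$, a contradiction.

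Negative coordinates are handled by passing to the complement. Thus $\|m-x^*\|_\infty\le t_K\le CE_\tau$. The claims follow from (10), (A2) and Theorem 1. ∎

### G. Proof of Theorem 3(c)

In Appendices G–J, each client has a *home* VFN and an *away* VFN. One of these is labeled plus and the other minus. The client's *advantage* is the expected cost of minus less that of plus. Indices $i$ of cycling variables are taken modulo 3. New symbols are local to these appendices.

Let $b=10^{-3}$. Call $s\in\mathbb R^3$ *primed* if $\|s\|_\infty<1.01$ and, after a cyclic shift and possibly a global sign change,
$$s_1>0.5,\qquad s_2>b,\qquad s_3<-0.3.$$

**Lemma 4 (Cycle).** Suppose $\dot s_i=h_i-s_i$, where $|h_i|\le1+b$, and where $|h_i+\operatorname{sign}s_{i+1}|\le b$ whenever $|s_{i+1}|\ge b$. From a primed state, $s_1$ reaches $-2b$ at a time in $[0.4,0.71]$. Until then $s_2>b$ and $s_3<-0.3$. The final state is primed with a uniform margin.

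*Proof.* While $s_2>b$ and $s_3<-b$, both $h_1+1$ and $h_2-1$ lie in $[-b,b]$. So $s_1$ needs time at least $\ln(1.501/1.002)$ to reach $b$. During that time $h_3\le-1+b$, so by its end $s_3<-0.53$.

The passage of $s_1$ from $b$ to $-2b$ takes less than $0.0031$, and the total time is at most $\ln(2.009/0.997)<0.71$. At the end, $s_3<-0.52$, $s_2>0.33$ and $\|s\|_\infty<1.008$. The vector $-(s_3,s_1,s_2)$ satisfies the required inequalities. ∎

*Initialization.* Consider Algorithm 1 with costs in $[1/4,1]$. Fix targets $a_n\in(-1/4,1/4)$ and a tolerance $\xi>0$. Choosing a VFN adds between $1/4$ and $O(\tau^{\beta_n})$ to its cumulative estimate. Some sequence of choices therefore keeps the difference of the two cumulative estimates at $a_n\tau+o(\tau)$.

Every finite sequence of choices has positive probability. Follow this one until a large round $\tau_1$, and apply Freedman's inequality afterwards as in Appendix B. With positive probability, for all $\tau\ge\tau_1$, every estimated advantage is within $\xi$ of
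$$\frac1\tau\Big(\tau_1a_n+\sum_{\tau_1\le t<\tau}\text{advantage of }n\text{ in round }t\Big).\tag{12}$$
In the time variable $\log\tau$, such an average $s$ of an input $h$ obeys $\dot s=h-s$.

*The game.* Fix a small $\kappa>0$. Clients 1, 2, 3 have (home, away) pairs $(1,2),(2,1),(2,3)$ and sizes $\kappa q,\kappa^2q,q$. Away curves are $1/2+\kappa^3x$. Home curves have slope $1/4$, with offsets that make each client indifferent when the others split evenly. Plus means home for client 1 and away for the others.

Let $Z_i$ be client $i$'s probability of plus less its probability of minus. The three advantages are $\kappa^2q/8$, $q/8$ and $\kappa q/8$, respectively, times
$$h_i=-Z_{i+1}+O(\kappa).$$
Normalize the averages (12) by the same factors, and start them at a primed state. For small $\xi$ and large $\tau_1$, we have $Z_i=\operatorname{sign}s_i+o(1)$ whenever $|s_i|\ge b$. So Lemma 4 applies indefinitely.

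At each primed state, the client in position 1 chooses its worse VFN with probability $1-o(1)$. Its gap is at least $\kappa^2q/9$. ∎

### H. The network for Theorem 3(a) and (b)

Choose $\kappa$ small and then $w\ll\kappa^2$. Put $M=1/(16+2\kappa)$. The clients form the following groups, with masses rounded to within $O(1/N)$.

| Group | Mass | Home | Away | Plus |
|---|---|---|---|---|
| $\mathcal F_1,\mathcal F_2,\mathcal F_3$ | $4M$ each | $1,2,3$ | $2,3,4$ | away |
| $\mathcal S_1$ | $2\kappa M$ | 1 | 4 | away |
| $\mathcal S_2$ | $2M$ | 2 | 1 | home |
| $\mathcal S_3$ | $2M$ | 3 | 2 | away |

For $i=1,2,3$, define three quantities:

- $MY_i$ is the mean load of VFN $i$, less its value when all clients split evenly;
- $M\phi_i$ is the expected mass of $\mathcal F_i$ that is away, less $2M$;
- $Z_i$ is the average over $\mathcal S_i$ of the probability of plus less that of minus.

Let $(TY)_i=Y_1+\dots+Y_i$. Counting load gives, up to $O(1/N)$,
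$$TY+\phi=I(Z):=(-Z_2-\kappa Z_1,\ Z_3-\kappa Z_1,\ -\kappa Z_1).\tag{13}$$
Define the signals
$$U=\big(Y_1/w,\ -Y_2/w,\ Y_3/(w\kappa)\big).$$
If $Y=wI(Z)$, then $|U_i+Z_{i+1}|\le\kappa|Z_1|$.

A client in $\mathcal F_i$ has away cost $1/2$ and advantage $M(Y_i-t)/5$. The thresholds $t$ are evenly spaced in $[-2w,2w]$. The group's best response to a level $Y_i$ is therefore $\phi_i=Y_i/w$, clipped to $[-2,2]$.

A client in $\mathcal S_i$ will have a constant away cost and an advantage that is nondecreasing in $U_i$. This makes its home curve nondecreasing.

Finally, add $\iota x$ to every curve, so that $\rho=1/\iota$. The constant $\iota>0$ is chosen after all other constants, and $N$ is chosen after $\iota$. True advantages differ from the displayed ones by $O(\iota+1/N)$.

### I. Proof of Theorem 3(b)

Let $H$ be smooth, odd and nondecreasing, with $H=1$ on $[1/2,\infty)$. Put $Q(s)=H(s/b)$.

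Give the clients of $\mathcal S_i$ away cost $1/2$ and advantage $c_0(H(U_i)-t)$. Here $c_0$ is small enough that slopes are at most $1/2$ and costs lie in $[1/4,3/4]$. Place the thresholds $t$ at evenly spaced quantiles of the distribution function $(1+Q)/2$.

Let $\bar Y$ and $s_i$ be the running averages of $Y$ and $H(U_i)$, initialized as in (12). The threshold distributions have bounded densities. So on the initialization event of Appendix G, these averages follow the Lipschitz system
$$\dot{\bar Y}=Y-\bar Y,\qquad\dot s_i=H(U_i)-s_i,\qquad\phi=\operatorname{clip}(\bar Y/w),\qquad Z_i=Q(s_i),\tag{14}$$
with $Y$ given by (13). The additive error is uniformly as small as desired once $\iota$ and $\xi$ are small and $N$ and $\tau_1$ are large.

Consider the exact system, and put $V=Y/w$. In the absence of clipping, $V=\dot\phi+\phi$. Hence (13) gives
$$wT(\dot V+V)+V=I(Z+\dot Z).\tag{15}$$
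Define
$$Z_i'=Q'(s_i)\big(-Q(s_{i+1})-s_i\big),\qquad R=V-I(Z+Z').$$
Let $\Omega$ be the open set of states with $s$ primed and $\|R\|_2<\kappa^2$.

Start in $\Omega$. As long as $\|R\|_2\le2\kappa^2$, we have $\phi=I(Z)-wTV\in(-2,2)^3$, so there is no clipping. We also have
$$U_i=-Z_{i+1}-Z_{i+1}'+O(\kappa).$$
Thus $H(U_i)=-\operatorname{sign}s_{i+1}$ whenever $|s_{i+1}|\ge b$, and Lemma 4 applies.

At most one coordinate of $s$ lies in $(-b,b)$, so $\dot Z=Z'$. Equation (15) then yields
$$\dot R=-T^{-1}R/w+O(1),$$
with an absolute constant. Moreover,
$$R\cdot T^{-1}R=\|R\|_2^2-R_1R_2-R_2R_3\ge\|R\|_2^2/4.$$
Therefore $\|R(t)\|_2\le e^{-t/(4w)}\kappa^2+O(w)$. The bound $2\kappa^2$ is never reached, and at the end of the stage $\|R\|_2\le\kappa^2/2$.

So (14) carries $\Omega$ into a compact subset of $\Omega$ in a time between $0.4$ and $0.71$. By Gronwall's inequality, the perturbed system also returns to $\Omega$. Initialized in $\Omega$, it returns forever.

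At each return, the group in position 1 chooses its worse VFN with probability $1-o(1)$. Each of its members has gap at least $c_0/2$. ∎

### J. Proof of Theorem 3(a)

Let $\bar U=1/(Mw\kappa)$, which bounds $|U_i|$. Give the clients of $\mathcal S_i$ *depths* $d$, evenly spaced in $[1,1.1]$. Their away cost is $2\bar U/L$ and their advantage is $U_i/(dL)$. All curves are affine.

After $\kappa$ and $w$, choose a tolerance $\xi$ small, then $L$ large, and then $\iota$ and $1/N$ much smaller than $\xi/L$. Constants in $O(\cdot)$ depend only on $\kappa$ and $w$. The symbol $o(1)$ refers to $\tau\to\infty$.

Put $\Lambda_\tau=\log(1/\gamma_\tau)$, and use the clock $t=\sum_\tau\eta_\tau/(L\Lambda_\tau)$. A clock interval of length at most 2 contains $o(\tau)$ rounds. So $\eta$, $\gamma$ and $\Lambda$ are constant on it up to factors $1+o(1)$.

Let $s$ be a client's log-odds of plus. With the first score, its increment is $\eta(\hat l_--\hat l_+)$. The second score adds a term of size at most $|s|/\tau$, directed toward zero. That term preserves the bound on $|s|$ below and then totals $o(1)$ on each such interval. It can therefore be ignored.

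*Step 1: noise.* Let $a=1$ for clients in the groups $\mathcal F_i$, and $a=1/L$ for the others. A client's costs lie between $a/4$ and $O(a)$.

Since $\eta\le2\gamma$, the variables $\eta\hat l_k$ and $\eta p_k\hat l_k$ are $O(a)$, with conditional variance $O(a^2\eta)$. By Freedman's inequality, their centered partial sums over a clock interval of length 2 exceed $\xi aL\Lambda$ in absolute value with probability at most $2\exp(-\xi^2L\Lambda/O(1))$.

For large $L$, this is at most $\tau^{-3}$. Given any history up to a large round $\tau_1$, with probability at least $1/2$ no such deviation ever occurs afterwards. Assume this from now on.

*Step 2: reflection.* The conditional mean increment of $s$ is
$$\eta\Big(\mu_--\mu_+-\frac{\gamma\mu_-}{p_-+\gamma}+\frac{\gamma\mu_+}{p_++\gamma}\Big).$$
The last fraction is $o(1)$ when $s\ge-(1-\xi)\Lambda$. The other is $o(1)$ when $s\le(1-\xi)\Lambda$. When $|s|\ge(1+\xi)\Lambda$, the mean increment points toward zero and has size at least $\eta a/5$.

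By Step 1, every excursion beyond $(1+\xi)\Lambda$ ends within one clock unit. So if $|s|\le(1+\xi)\Lambda$ at $\tau_1$, then from that round on
$$|s|\le\big(1+O(\xi)+O(\xi aL)\big)\Lambda.\tag{16}$$

For a client of $\mathcal S_i$, put $P=d\,s/\Lambda$. Then $|P|\le d+O(\xi)$. On a clock interval of length at most 2:

- if $P\ge-d+2\xi$ throughout, its increment is at most $\int U_i\,dt+O(\xi)$;
- if $P\le d-2\xi$ throughout, its increment is at least $\int U_i\,dt-O(\xi)$.

Consequently, while $P\le d-2\xi$,
$$P(t)+d=\max\Big\{P(0)+d+\int_0^tU_i,\ \max_{t'\le t}\int_{t'}^tU_i\Big\}+O(\xi).\tag{17}$$
For the lower bound, apply the second item from each $t'$. For the upper bound, apply the first item from the last visit below $-d+2\xi$, or from time 0 if there is none. A symmetric formula holds at the upper wall.

*Step 3: the groups $\mathcal F_i$ regulate the loads.* For either action $k$, the increment of $-\log p_k$ is at most
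$$\eta\hat l_k-\eta\sum_jp_j\hat l_j+\frac{\eta^2}2\sum_j\hat l_j.$$
Also $\mathbb E_\tau\hat l_k\le\mu_k$ and $\mathbb E_\tau\sum_jp_j\hat l_j\ge\sum_jp_j\mu_j-2\gamma$.

Sum over a clock interval of length at most 2, use Step 1 and (16), and divide by $L\Lambda$. Every client of $\mathcal F_i$ satisfies
$$\int\Big(\sum_jp_j\mu_j-\mu_k\Big)dt\le O(\xi+1/L)=O(\xi).\tag{18}$$

Suppose $Z$ is within $O(\xi)$ of an $O(1)$-Lipschitz function on the interval. On a window of length $\sqrt\xi$, it is then within $O(\sqrt\xi)$ of a constant $Z^0$. Define $\phi^0$ and $Y^0=w\phi^0$ by $TY^0+\phi^0=I(Z^0)$.

Sum (18) over the three groups with weights $1/N$, taking $k$ to be each client's best response to $Y^0$. Regret evaluated at $Y^0$ is nonnegative, so
$$\int(Y-Y^0)\cdot(\phi^0-\phi)\,dt\le O(\xi).$$
By (13), $\phi^0-\phi=T(Y-Y^0)+O(\sqrt\xi)$. Since $e\cdot Te\ge\|e\|_2^2/2$ for every vector $e$, the window average of $\|Y-Y^0\|_2^2$ is $O(\sqrt\xi)$.

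Moreover, $Y^0/w$ differs from $I(Z^0)$ by at most an absolute constant times $w$. Sum over windows, noting that a leftover piece contributes $O(\sqrt\xi)$. For small $\kappa$, $w/\kappa$ and $\xi$, we obtain on the whole interval
$$\int|U_i+Z_{i+1}|\,dt\le0.005,\qquad i=1,2,3.\tag{19}$$

*Step 4: the cycle.* Call a state *ready* if the following conditions hold after a cyclic shift and possibly a global sign change:

- on $\mathcal S_1$, $|P-(d-W)|\le C_2\xi$ for a common $W\in[0.3,0.6]$;
- on $\mathcal S_2$, $P\ge0.35$;
- on $\mathcal S_3$, $|P-(-d+W')|\le C_1\xi$ for a common $W'\in[0,0.02]$.

The constants $C_1,C_2$ are fixed below. We show that the state is ready again at time $t_*=1.5-W\in[0.9,1.2]$.

Assume provisionally that the integrals in (19), taken from time 0, stay below $0.01$. Assume also that $P\ge0.3$ on $\mathcal S_2$ and $P\le-0.3$ on $\mathcal S_3$. Then $Z_2=1-o(1)$ and $Z_3=-1+o(1)$.

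On $\mathcal S_1$, Step 2 gives $P=d-W(t)+O(\xi)$, where $W(t)=W-\int_0^tU_1$ is within $0.011$ of $W+t$. No member is near a wall. Since the depths are evenly spaced,
$$Z_1=\operatorname{clip}_{[-1,1]}\big(20(1.05-W(t))\big)+O(\xi).$$
The function $W(t)$ is $\bar U$-Lipschitz, so Step 3 gives (19).

On $\mathcal S_2$, Step 2 gives $P\ge0.33$. On $\mathcal S_3$, (17) gives $P=-d+W'(t)+O(\xi)$ for a common function $W'(t)$. Integrating $-Z_1$ shows that $W'(t)\le0.48$ throughout and that $|W'(t_*)-0.425|\le0.04$.

All provisional bounds thus hold with slack. One round changes the quantities involved by $o(1)$, so the bounds persist until $t_*$.

Every member of $\mathcal S_2$ reaches $d-2\xi$ by time $0.8$. Also $\int_{t'}^{t_*}U_2>0$ for $t'\le0.8$. The upper-wall form of (17) therefore gives
$$d-P(t_*)=\max_{0.8\le t'\le t_*}\Big(-\int_{t'}^{t_*}U_2\Big)+O(\xi).$$
The maximum is common to the group and lies in $[0,0.02]$. The error constant does not depend on the initial errors, and we take it as $C_1$. Let $C_2$ be $C_1$ plus the constant in (17).

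Finally, $P(t_*)\le-0.35$ on $\mathcal S_1$. The state at $t_*$ is therefore ready, with the groups in the order $(\mathcal S_3,\mathcal S_1,\mathcal S_2)$ and the signs reversed.

*Step 5: entry and gap.* Every finite sequence of choices has positive probability. A client's choice moves its $s$ in the desired direction, by an amount between $\eta a/8$ and $O(1)$. A fixed multiple of $\Lambda_\tau$ moves by only $o(\eta)$ per round.

So some sequence of choices brings each $s$ within a bounded distance of any prescribed multiple of $\Lambda$, and keeps it there. This produces a ready state at an arbitrarily large $\tau_1$, with $|s|\le(1+\xi)\Lambda$ for all clients. By Steps 1–4, the cycle then continues forever with positive probability.

During the first $0.3$ clock units of each stage, every member of the group in position 1 chooses plus with probability $1-o(1)$. By (19), $U_1\le-1/2$ in most of those rounds. In such a round, each member has gap at least $1/(3L)$. The group has mass at least $\kappa M$, and neither bound depends on $N$. ∎
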